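# A Short Proof of the Counterfactual Variance Formula in Linear Structural Equation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that data are generated by an acyclic linear structural equation model, and that some variables are observed to lie in given intervals. For Gaussian disturbances, Cai and Kuroki (2005) determined the mean and variance that a response would have had if a treatment had followed a linear plan based on its nondescendants, together with the plan of least variance. This paper gives a short proof of their result. We check that adding a multiple of the vector of total effects to the actual variables solves the counterfactual model, and then complete a square. The proof inverts no structural matrix and computes no moment of the disturbances. It applies to any disturbances and observations for which the conditional second moments are finite.

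## 1 INTRODUCTION

An engineer who inspects rejected batches may ask, "would their hardness have varied less if the furnace temperature had been adjusted to the humidity?" This question combines an actual observation, that the hardness fell in a certain range, with a plan that was never carried out. Its answer is a counterfactual variance.

Balke and Pearl (1995) evaluated counterfactuals by updating the distribution of the disturbances, replacing the equation of the treatment, and solving the modified model. Cai and Kuroki (2005) expressed the outcome through total effects and covariances, allowing interval observations and conditional plans. Their main result, which is not labelled as a theorem, consists of their equations (20)–(22) and the accompanying means. Their derivation converts moments of the variables into moments of the disturbances, converts these back through the inverse of a modified block matrix, and simplifies the product. Kuroki (2017) followed the same route for cyclic models with several treatments.

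The closest short argument is due to Pearl (2007; 2009, pp. 389–391). It gives the mean under a constant plan, $E(Y_x\mid e)=E(Y\mid e)+\tau_{yx}\{x-E(X\mid e)\}$, where $e$ is arbitrary evidence and $\tau_{yx}$ is the total effect. Pearl uses recursive substitution to split $Y$ into $\tau_{yx}X$ and a remainder that the intervention leaves unchanged. Our identity (4) is therefore implicit in his argument when the plan is constant, and we claim no priority for that idea. The same remainder appears in the variance calculation of Kuroki and Cai (2007), where it is expanded in terms of covariates and disturbances. De Lara and Ganassali (2025) likewise describe the counterfactuals of constant interventions in linear models as translations.

The aim of this paper is to obtain the whole result of Cai and Kuroki (2005) from one such identity. We write down the solution of the modified model and verify it, so that no system has to be solved. Since the verification holds for every value of the disturbances, their updated distribution never has to be calculated.

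Section 2 gives the definitions and two elementary identities. Section 3.1 contains the proof, Section 3.2 lists its consequences, and Section 3.3 obtains the moment formulas of Kuroki (2017) in the same way.

## 2 LINEAR STRUCTURAL EQUATION MODEL

### 2.1 PATH DIAGRAM AND PLAN

### DEFINITION 1 (PATH DIAGRAM)

A directed acyclic graph on $\boldsymbol V=(V_1,\dots,V_n)'$, with parent sets $\mathrm{pa}(V_i)$, is the path diagram of the model

$$V_i=\sum_{V_j\in\mathrm{pa}(V_i)}\alpha_{ij}V_j+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The constants $\alpha_{ij}$ are the path coefficients. The disturbances $\epsilon_i$ may be dependent and non-Gaussian. □

Fix a treatment $X$. Let $\boldsymbol S$ be the vector of its descendants, with the response $Y$ as first component, and let $\boldsymbol W$ be a vector of nondescendants. Neither vector contains $X$.

### DEFINITION 2 (COUNTERFACTUAL DISTRIBUTION; BALKE AND PEARL, 1995)

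For a constant $x_0$ and a row vector $\boldsymbol a$, replace the equation of $X$ in (1) by the plan $X=x_0+\boldsymbol a\boldsymbol W$. Let $\boldsymbol V^*$ solve the modified model with the same disturbances. Given an observation $e$ on $\boldsymbol V$, the counterfactual distribution is the law of $\boldsymbol V^*$ when the disturbances follow their conditional law given $e$. □

Arrows from nondescendants into $X$ create no cycle, so $\boldsymbol V^*$ exists and is unique.

Our only distributional assumption is that $\boldsymbol V$ has finite second moments given $e$. In a Gaussian model, this holds for point observations $\boldsymbol R=\boldsymbol r$ of a subvector $\boldsymbol R$, since the conditional law is Gaussian. The assumption is preserved by conditioning on an event of positive probability. It therefore also covers interval observations $\boldsymbol r_1\le\boldsymbol R\le\boldsymbol r_2$ and combinations of the two kinds.

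**All moments are conditional on $e$ unless stated otherwise.** We write $\boldsymbol\mu_s$ for the mean of $\boldsymbol S$, $\Sigma_{sw}$ for $\mathrm{cov}(\boldsymbol S,\boldsymbol W)$, $\sigma_{xx}$ for $\mathrm{var}(X)$, and so on. Thus our $\Sigma_{sw}$ is the $\Sigma_{sw\cdot[r]}$ of Cai and Kuroki (2005).

### 2.2 TOTAL EFFECTS AND REGRESSION COEFFICIENTS

The total effect $\tau_{v_ix}$ is obtained by multiplying the path coefficients along each directed path from $X$ to $V_i$ and adding the products. We count the path of length zero, so that $\tau_{xx}=1$. No directed path leads from $X$ to $\boldsymbol W$, so $\boldsymbol\tau_{wx}=\boldsymbol 0$. Grouping the paths by their last arrow gives

$$\tau_{v_ix}=\sum_{V_j\in\mathrm{pa}(V_i)}\alpha_{ij}\tau_{v_jx}\qquad(V_i\ne X). \tag{2}$$

For random vectors $\boldsymbol P$ and $\boldsymbol H$, a regression coefficient matrix $B_{ph}$ is any solution of $B_{ph}\Sigma_{hh}=\Sigma_{ph}$. In the scalar case we write $\beta_{ph}$. A solution exists even if $\Sigma_{hh}$ is singular, because $\Sigma_{hh}\boldsymbol c=\boldsymbol 0$ makes $\boldsymbol c'\boldsymbol H$ almost surely constant and hence implies $\Sigma_{ph}\boldsymbol c=\boldsymbol 0$. For a constant matrix $C$, the usual completion of the square reads

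$$\mathrm{var}(\boldsymbol P+C\boldsymbol H)=\Sigma_{pp}-B_{ph}\Sigma_{hh}B_{ph}'+(C+B_{ph})\Sigma_{hh}(C+B_{ph})'. \tag{3}$$

Indeed, both sides expand to $\Sigma_{pp}+C\Sigma_{hp}+\Sigma_{ph}C'+C\Sigma_{hh}C'$.

## 3 COUNTERFACTUAL ANALYSIS

### 3.1 REDERIVATION OF CAI AND KUROKI (2005)

#### 3.1.1 INTERVENTION

Fix the values of the disturbances. Adding $\delta$ times (2) to (1) shows that $\boldsymbol V+\boldsymbol\tau_{vx}\delta$ satisfies the equation of every $V_i\neq X$, whatever the number $\delta$. This vector has treatment value $X+\delta$ and leaves $\boldsymbol W$ unchanged. Hence it also satisfies the plan when $\delta=x_0+\boldsymbol a\boldsymbol W-X$. By uniqueness,

$$\boxed{\;\boldsymbol V^*=\boldsymbol V+\boldsymbol\tau_{vx}(x_0+\boldsymbol a\boldsymbol W-X).\;} \tag{4}$$

#### 3.1.2 CONDITIONING ON OBSERVATIONS

Equation (4) holds for all values of the disturbances, so it holds given $e$. Put

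$$\boldsymbol Q=\boldsymbol S-\boldsymbol\tau_{sx}X,\qquad D=B_{sw}-\boldsymbol\tau_{sx}B_{xw}.$$

Then $D\Sigma_{ww}=\Sigma_{qw}$, so $D$ is a regression coefficient matrix of $\boldsymbol Q$ on $\boldsymbol W$. By (4), $\boldsymbol W^*=\boldsymbol W$ and $\boldsymbol S^*=\boldsymbol\tau_{sx}x_0+\boldsymbol Q+\boldsymbol\tau_{sx}\boldsymbol a\boldsymbol W$. Taking the mean, and the covariance with $\boldsymbol W$, gives

$$\boldsymbol\mu_{s^*}=\boldsymbol\mu_s+\boldsymbol\tau_{sx}(x_0-\mu_x+\boldsymbol a\boldsymbol\mu_w),\qquad \Sigma_{s^*w^*}=(\boldsymbol\tau_{sx}\boldsymbol a+D)\Sigma_{ww}. \tag{5}$$

Applying (3) to $\boldsymbol Q+\boldsymbol\tau_{sx}\boldsymbol a\boldsymbol W$ and to $\boldsymbol S-\boldsymbol\tau_{sx}X$ gives, respectively,

$$\Sigma_{s^*s^*}=\Sigma_{qq}-D\Sigma_{ww}D'+(\boldsymbol\tau_{sx}\boldsymbol a+D)\Sigma_{ww}(\boldsymbol\tau_{sx}\boldsymbol a+D)', \tag{6}$$

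$$\Sigma_{qq}=\Sigma_{ss}-B_{sx}B_{sx}'\sigma_{xx}+(\boldsymbol\tau_{sx}-B_{sx})(\boldsymbol\tau_{sx}-B_{sx})'\sigma_{xx}. \tag{7}$$

The plan enters (6) only through the last term, which is positive semidefinite. This term vanishes when $\boldsymbol\tau_{sx}\boldsymbol a+D$ is zero, and its $(1,1)$ entry vanishes when the first row of $\boldsymbol\tau_{sx}\boldsymbol a+D$ is zero. This completes the proof of the following result.

### THEOREM (COUNTERFACTUAL MOMENTS AND OPTIMAL PLAN)

In the acyclic model (1), let $\boldsymbol W$ consist of nondescendants of $X$, and let $\boldsymbol V$ have finite second moments given $e$.

1. Under every plan $X=x_0+\boldsymbol a\boldsymbol W$, the counterfactual moments are given by (5)–(7).

2. If $\check{\boldsymbol a}$ satisfies $\boldsymbol\tau_{sx}\check{\boldsymbol a}+D=0$, then it minimizes $\Sigma_{s^*s^*}$ over all $\boldsymbol a$ in the positive semidefinite order. Under this plan, $\Sigma_{s^*w^*}=0$ and
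$$\boldsymbol\mu_{s^*}=\boldsymbol\mu_s+\boldsymbol\tau_{sx}(x_0-\mu_x)-D\boldsymbol\mu_w,\qquad \Sigma_{s^*s^*}=\Sigma_{qq}-D\Sigma_{ww}D'. \tag{8}$$

3. Let $\boldsymbol d=B_{yw}-\tau_{yx}B_{xw}$ be the first row of $D$. If $\check{\boldsymbol a}$ satisfies $\tau_{yx}\check{\boldsymbol a}+\boldsymbol d=\boldsymbol 0$, then it minimizes the variance of $Y^*$ over all $\boldsymbol a$. Under this plan, $\Sigma_{y^*w^*}=\boldsymbol 0$ and
$$\mu_{y^*}=\mu_y+\tau_{yx}(x_0-\mu_x)-\boldsymbol d\boldsymbol\mu_w,$$
$$\sigma_{y^*y^*}=\sigma_{yy}-\beta_{yx}^2\sigma_{xx}+(\tau_{yx}-\beta_{yx})^2\sigma_{xx}-\boldsymbol d\Sigma_{ww}\boldsymbol d'. \tag{9}$$
When $\tau_{yx}\ne0$, one can take $\check{\boldsymbol a}=-\boldsymbol d/\tau_{yx}$. When $\tau_{yx}=0$, every plan gives $Y^*=Y$. □

### 3.2 PROPERTIES

(I) If $\sigma_{xx}>0$ and $\Sigma_{ww}$ is nonsingular, then

$$B_{sx}=\Sigma_{sx}/\sigma_{xx},\qquad D=\Sigma_{sw}\Sigma_{ww}^{-1}-\boldsymbol\tau_{sx}\Sigma_{xw}\Sigma_{ww}^{-1}.$$

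With (7) inserted, (6), the covariance matrix in (8), and (9) agree term by term with equations (20), (21) and (22) of Cai and Kuroki (2005). The relation $\Sigma_{s^*w^*}=0$ is their equation (23). The theorem also covers cases in which their quotients are undefined, for example when $X$ is observed exactly.

(II) With $\boldsymbol a=\boldsymbol 0$, equation (5) gives their mean formulas (8), (10) and (12), and (6) reduces to $\Sigma_{s^*s^*}=\Sigma_{qq}$. If nothing is observed, (7) then gives their (9) and (11).

For their (13), let the model be Gaussian, let $e$ be $\boldsymbol R=\boldsymbol r$, and mark unconditional quantities by $\circ$. Put $M=B^\circ_{sr}-\boldsymbol\tau_{sx}B^\circ_{xr}$. Before conditioning, $\boldsymbol Q-M\boldsymbol R$ is uncorrelated with $\boldsymbol R$, and hence independent of it. Therefore

$$\Sigma_{s^*s^*}=\mathrm{var}^\circ(\boldsymbol Q-M\boldsymbol R)=\Sigma^\circ_{qq}-M\Sigma^\circ_{rr}M'.$$

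Here $\Sigma^\circ_{qq}$ is given by (7) with unconditional moments, and the $(1,1)$ entry is their (13).

(III) By (4), the entire counterfactual distribution of $Y$ under a given plan is determined by $\tau_{yx}$ and the conditional law of $(Y,X,\boldsymbol W)$. When that law is known, any criterion that identifies the total effect also identifies the counterfactual distribution.

(IV) Only the last term of (9) involves $\boldsymbol W$. Thus, when $\tau_{yx}\neq0$, the covariate set with the larger value of $\boldsymbol d\Sigma_{ww}\boldsymbol d'$ has the smaller optimal variance. This is the selection criterion of Cai and Kuroki (2005).

(V) The equation in part 2, which is the condition used by Cai and Kuroki (2005), need not have a solution. Take independent standard normal disturbances, no observation, and

$$W=\epsilon_w,\qquad X=\epsilon_x,\qquad Y=X+\epsilon_y,\qquad U=X+W+\epsilon_u.$$

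Then $\mathrm{var}(Y^*)=1+a^2$ and $\mathrm{var}(U^*)=1+(a+1)^2$ have no common minimizer. Part 3 shows that (9) is nevertheless attained whenever $\tau_{yx}\ne0$.

### 3.3 EXTENSION TO THE SETTING OF KUROKI (2017)

Now allow cycles and a vector $\boldsymbol X$ of treatments. Order the variables as $(\boldsymbol S,\boldsymbol X,\boldsymbol T)$, where $\boldsymbol S$ contains the descendants of $\boldsymbol X$ outside $\boldsymbol X$, and $\boldsymbol T$ contains the remaining variables. Let $A_{ss}$, $A_{sx}$ and $A_{tt}$ be the corresponding blocks of $(\alpha_{ij})$. Assume that $\boldsymbol V$ solves (1) and has finite second moments given $e$, and that $I-A_{ss}$ and $I-A_{tt}$ are nonsingular.

The matrices $\boldsymbol\tau_{sx}=(I-A_{ss})^{-1}A_{sx}$, $\boldsymbol\tau_{xx}=I$ and $\boldsymbol\tau_{tx}=0$ satisfy (2) for every $V_i$ outside $\boldsymbol X$. Moreover, the equations of $\boldsymbol S$ and $\boldsymbol T$ have a unique solution for each value of the treatments. The verification in Section 3.1.1 therefore gives

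$$\boldsymbol T^*=\boldsymbol T,\qquad \boldsymbol S^*=\boldsymbol S+\boldsymbol\tau_{sx}(\boldsymbol X^*-\boldsymbol X).$$

Consider the plan $\boldsymbol X^*=\boldsymbol x_0+C_s\boldsymbol S^*+C_t\boldsymbol T^*+\boldsymbol\eta$, and assume that $K=(I-\boldsymbol\tau_{sx}C_s)^{-1}$ exists. With $L=(I,\,-\boldsymbol\tau_{sx},\,\boldsymbol\tau_{sx}C_t)$, substitution yields

$$\boldsymbol S^*=K(\boldsymbol\tau_{sx}\boldsymbol x_0+L\boldsymbol V+\boldsymbol\tau_{sx}\boldsymbol\eta).$$

If, given $e$, the error $\boldsymbol\eta$ has mean zero and finite variance and is uncorrelated with $\boldsymbol V$, then

$$\boldsymbol\mu_{s^*}=K(\boldsymbol\tau_{sx}\boldsymbol x_0+L\boldsymbol\mu_v),\qquad \Sigma_{s^*s^*}=K(L\Sigma_{vv}L'+\boldsymbol\tau_{sx}\Sigma_{\eta\eta}\boldsymbol\tau_{sx}')K'.$$

These are equations (10) and (11) of Kuroki (2017).

## 4 DISCUSSION

This paper proved the counterfactual formulas and the optimal plan of Cai and Kuroki (2005) from the path recursion (2) and the identity (3). Their derivation also ends by completing a square. The saving lies in what precedes that step: the disturbance moments, the modified block inverse and the cancellation between them are all replaced by the verification of (4). The proof also explains why normality and the form of the observation are irrelevant, since (4) is established before any probability is used.

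Two limitations remain. First, optimality is asserted only among plans that are linear in $\boldsymbol W$. Second, the argument relies on constant path coefficients. When the effect of the treatment varies between units, its joint law with the observed variables is needed in general.
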